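# Leximin Approximation: From Egalitarian Solvers to Indivisible Goods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hartman, Hassidim, Aumann and Segal-Halevi (2023) defined approximate leximin optimality, and asked whether algorithms for egalitarian welfare, such as those for the Santa Claus problem, can be extended to achieve it. We answer this question for indivisible goods with restricted additive utilities, where the egalitarian welfare has a constant-factor approximation.

We first show that, with $N$ agents and goods, approximating leximin within a factor of $2^{c\sqrt{\log N}}$ is NP-hard for some constant $c>0$, even when the values are polynomially bounded. We then give a nearly matching polynomial-time reduction from leximin to the plain egalitarian problem, with no side constraints. For polynomially bounded values, it yields a factor of $N^{\delta}$ in polynomial time for every $\delta>0$, and a factor of $2^{O(\sqrt{\log N\log\log N})}$ in quasi-polynomial time. Under a standard complexity assumption, the best factor attainable in quasi-polynomial time is therefore $2^{(\log N)^{1/2+o(1)}}$. For general additive utilities, even a factor of $2^{N^{1-\delta}}$ is NP-hard.

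## 1 Introduction

When indivisible goods are divided among agents, the egalitarian criterion considers only the poorest agent. The leximin criterion goes on to the second-poorest, then to the third, and so forth. Both are NP-hard to optimize. The egalitarian problem, also called the Santa Claus problem, has a rich theory of approximation algorithms. It is natural to want the same for leximin.

Hartman et al. [11] supplied a definition: a solution is approximately leximin-optimal if none of its sorted utilities can be substantially increased without decreasing an earlier one. They showed how to find such a solution using an approximate solver for a program that has *exact* constraints on the smaller utilities. They then asked whether egalitarian algorithms, such as that of Bansal and Sviridenko [3], can provide this solver. In later work [12], they reported that their attempts to build it for several NP-hard problems had failed, and they turned to lotteries and a weaker definition.

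We study the original definition for deterministic allocations. Our main setting is that of [3]: each good has a single value, and each agent either desires it or values it at zero.

**The Challenge.** Suppose that an algorithm leaves $k$ agents with half of what they could have received. A competing allocation may raise these agents and lower $k$ others in their place. The smallest sorted utilities do not change, but $k$ goods have been freed, and they may all go to one agent. A factor-$2$ error has become a factor-$k$ error.

The algorithm can respond by freeing a fraction of these goods itself. However, it compensates their owners only approximately, so it creates new errors, which can be exploited in turn. We show that this cascade determines the approximability of the problem.

**Contributions.** Let $N$ be the number of agents and goods, and let $W$ be the total value of the goods.

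First, we prove that the cascade cannot be avoided. For restricted utilities, a $2^{-c\sqrt{\log N}}$-leximin-approximation is NP-hard to compute (Theorem 2). Hence the constant-factor Santa Claus algorithms cannot be extended to leximin with any constant, or even polylogarithmic, loss unless P = NP. For general additive utilities, the hardness is exponential (Theorem 4).

Second, we show that for restricted utilities the cascade can be controlled. Given an $\alpha$-approximate egalitarian solver for additive utilities, we compute a $1/C$-leximin-approximation for $n$ agents with
$$C\le 4b^4\cdot 2^{3\sqrt{\log n\log b}},\qquad b=O\big(\log^9(nW)/\alpha\big)$$
(Theorem 7). The reduction takes polynomial time, and the solver is never given a side constraint. With the solver of Chakrabarty, Chuzhoy and Khanna [6], the result matches Theorem 2 in quasi-polynomial time, up to a factor of $O(\sqrt{\log\log N})$ in the exponent (Corollary 8). This conclusion requires values with polylogarithmically many bits, which the hard instances have. To our knowledge, no approximation guarantee under the definition of [11] was previously known for this problem.

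**Organization.** Section 2 contains the definitions. Section 3 presents the hardness results, and Section 4 the algorithm. Section 5 lists open questions. The longer proofs are in the appendices.

### 1.1 Related Work

The definition of [11] extends the additive tradeoff notion of Henzinger et al. [13]. The sensitivity of leximin to small errors was studied by Diana et al. [8] and Abernethy et al. [1]. Kleinberg, Rabani and Tardos [14] considered coordinate-wise approximation of the optimal sorted vector, which is a different requirement. The reduction in [12] starts from a utilitarian solver and returns a lottery that is leximin-preferred over a scaled-down optimum. That guarantee can be met through the smallest utility alone, so it does not imply the one studied here.

For restricted utilities, the egalitarian welfare can be approximated within a constant [9, 10], currently $4+\varepsilon$ [7]. For general additive utilities, factors below $2$ are NP-hard [5]. The best guarantees we know of for that case are those of [6]; see Li [16] for a recent account.

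We use several ideas from this literature. Reductions from 3-dimensional matching, and groups of $d$ agents that share $d-1$ large goods, appear in [15, 5, 6]. From [6] we take bundles of equally valued goods, players who release a private item in exchange for many small ones, and augmentation in rounds. Layered copies of an instance are used in [2], and pruning or discounting of augmentation trees in [4, 16]. The outer loop of our algorithm is in the spirit of the Ordered Outcomes algorithm [17, 11].

## 2 Preliminaries

Logarithms are in base $2$ unless stated otherwise.

**Allocations.** There are $n\ge2$ agents and $m$ goods, and $N=n+m$. Utilities are additive, with non-negative integer values. We denote by $W$ the sum, over all goods, of the largest value of the good. An allocation $x$ gives the agents disjoint bundles, and may leave goods unassigned. The utility of agent $j$ is $f_j(x)$, and the $k$-th smallest utility is $\mathcal V^\uparrow_k(x)$.

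Utilities are *restricted* if each good $g$ has a value $p_g\ge1$, and each agent values it at either $p_g$ or $0$. In the former case the agent *desires* $g$. We discard goods that nobody desires, so $m\le W$.

**Egalitarian solvers.** An *$\alpha$-approximate egalitarian solver* receives an instance with arbitrary additive utilities. It returns an allocation whose smallest utility is at least $\alpha$ times the maximum possible.

**Leximin approximation.** For $C\ge1$, write $y\succ_C x$ if, for some $k$,
$$\mathcal V^\uparrow_j(y)\ge \mathcal V^\uparrow_j(x)\ \text{ for all } j<k,\qquad \mathcal V^\uparrow_k(y)>C\cdot\mathcal V^\uparrow_k(x).$$
An allocation $x$ is a *$1/C$-leximin-approximation* if no allocation $y$ satisfies $y\succ_C x$. This is the $(1/C,0)$-leximin-approximation of [11]. Since values can be scaled up, our hardness results also hold with any fixed additive error.

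**Observation 1.**

(a) In a $1/C$-leximin-approximation, every utility is at least $1/C$ times the optimal egalitarian welfare.

(b) If utilities are raised in a $1/C$-leximin-approximation, it remains one.

(c) Let $S$ be the set of agents with $f_j(y)\le C\tau$, and $S'$ the set of agents with $f_j(x)\le\tau$. Suppose that $|S|<|S'|$, and that some injection $\iota\colon S\to S'$ satisfies $f_j(y)\ge f_{\iota(j)}(x)$ for all $j\in S$. Then $y\succ_C x$.

Part (a) is the case $k=1$ of the definition, and (b) is immediate. For (c), take $k=|S|+1$.

**Matchings.** In a bipartite graph, the sets of right vertices that can be matched form a matroid. Thus, a matchable set can be extended to a basis using elements of any given basis. Moreover, if the right vertices have levels, the greedy algorithm finds a basis that maximizes the number of vertices of level at least $t$, for all $t$ simultaneously.

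## 3 Hardness of Approximation

An instance of 3-dimensional matching (3DM) consists of disjoint sets $X,Y,Z$ of size $q$ and a set of triples in $X\times Y\times Z$. We assume that every element of $X$ is in some triple. By Petrank [18], there is an integer $r\ge2$ for which it is NP-hard to distinguish instances with a perfect matching from instances in which every matching has at most $(1-2/r)q$ triples.

### 3.1 Restricted utilities

**Theorem 2.** *There is a constant $c>0$ such that computing a $2^{-c\sqrt{\log N}}$-leximin-approximation is NP-hard for restricted utilities, even when $W\le N^{O(1)}$.*

It is convenient to give each agent a *menu*, which is an explicit list of sets of goods. The agent's utility from a bundle is the largest total value of its intersection with a listed set.

**Lemma 3.** *For every integer $C$, finding a $1/C$-leximin-approximation with menus reduces to finding one with restricted utilities. The new $N$ and $W$ are polynomial in $C$, the total menu size, and the old $N$ and $W$.*

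**The construction.** Fix a 3DM instance and an integer $C\ge2$. Let $K$ be the least integer with $(1-1/r)^K<1/C$, and put
$$h=qr^K,\qquad t_i=h(1-1/r)^i,\qquad D=(K+1)rC^2,\qquad U=D^{2K}.$$
For each *type* $(i,j)\in\{0,\dots,K\}^2$, we create $U$ *units*, whose *depth* is $i+j$. A unit contains the following.

- There are $t_i/q$ copies of the 3DM instance. In each copy, every element of $Y\cup Z$ is a good of value $2^{-j-1}$, and every element of $X$ is an agent, called a *slot*.
- Each slot has a good of value $1$, called its *key*. Its menu lists the key alone and, for each of its triples, the two corresponding goods.
- If the depth is positive, there is a good of value $h$, called the *ticket*.
- There is one more agent, the *head*. Its menu lists the set of all $t_i$ keys of the unit, and the ticket alone if there is one.

Finally, for each $e=1,\dots,2K$ there is a *collector*. Its menu has a single set, consisting of a private good of value $h$ and all tickets of depth $e$. Multiplying all values by $2^{K+1}$ makes them integers.

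The proof is in Appendix A.1, and its idea is as follows. A head without a ticket must take keys. Unless the 3DM instance is nearly solved, either this head or many slots of its unit then receive less than they would in a perfect solution. These losses allow a competing allocation to free tickets of the next depth. The algorithm must therefore free some of those tickets too, which causes further losses.

After $O(\log C)$ rounds, some agent has lost a factor of $C$. Each round involves $C^{O(1)}$ times fewer units than the previous one, so $2^{O(\log^2C)}$ units suffice.

### 3.2 General additive utilities

**Theorem 4.** *For additive utilities and every $\delta>0$, computing a $2^{-N^{1-\delta}}$-leximin-approximation is NP-hard. For every constant $c$, computing an $N^{-c}$-leximin-approximation is NP-hard even when $\log W=O(\log^2N)$.*

The proof is in Appendix A.2. Since egalitarian welfare can be approximated within $N^\delta$ [6], no useful reduction from leximin to egalitarian welfare covers all additive utilities, unless NP has efficient randomized algorithms.

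## 4 Approximation Algorithm

In this section utilities are restricted. We are given an $\alpha$-approximate egalitarian solver, whose guarantee is needed only on instances with $O(NL^4)$ agents and goods. The parameters are
$$L=10\lceil\log(2nW)\rceil,\qquad T=L^2+1,\qquad \omega=\frac1{2L^3T}.$$
Let $Q$ be the least power of two that is at least $T/(\alpha\omega)$. Let $b$ be the least power of two that is at least $16L^2Q$, so that $b=O(L^9/\alpha)$. Put
$$\theta=2^{-\lceil\sqrt{\log n\log b}\,\rceil},\qquad \varphi=\theta^2,\qquad J=\min\{j\in\mathbb N: n\theta^j<1\},\qquad C=b^{J+3}/\varphi .$$
Since $J\le\sqrt{\log n/\log b}+1$, we have
$$\log C\le3\sqrt{\log n\log b}+4\log b+2. \tag{1}$$

We multiply all values by $C$, so that every positive utility is at least $C$. Let $\Lambda=\lfloor\log_b(CW)\rfloor$, where $W$ is the original total. By (1), $\Lambda+1\le L$.

### 4.1 Preliminary: bases and plans

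For an allocation $x$, let $G_x(t)$ be the number of agents with utility at least $b^t$. We describe allocations using *elements* of three kinds.

- A **good** $g$ has level $\lfloor\log_b p_g\rfloor$, and is acceptable to the agents who desire it.
- Each agent has a **dummy** of level $-1$, acceptable only to that agent.
- A **token** $v=(j,i,s)$, with $0\le s<i\le\Lambda$, has level $i$ and is acceptable only to agent $j$. It stands for a bundle of $\sigma_v=b^{i-s}$ goods. A good is *suitable* for $v$ if it has level $s$ and $j$ desires it.

A *base* is a set of $n$ elements that can be matched to agents who accept them. Its *profile* $P_B(t)$ is the number of its elements of level at least $t$.

A *plan of thickness $w$* consists of a base $B$ and, for each token $v\in B$, a set of $w\sigma_v$ suitable goods. These sets must be disjoint from each other and from $B$. When $w\ge1$, the plan yields an allocation $x$ with $G_x(t)\ge P_B(t)$ for all $t\ge0$.

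Plans can be averaged without any rounding loss. This is where we use the fact that agents agree on the values of the goods they desire.

**Lemma 5.** *Let $B_1,\dots,B_p$ be bases with weights $\omega_\ell\ge0$ that sum to $1$, and let $V$ be the set of tokens in these bases. For each $\ell$, let $(X_{v,\ell})_{v\in V}$ be pairwise disjoint sets of goods, disjoint from $B_\ell$, with $X_{v,\ell}$ suitable for $v$. Suppose that, for an integer $w\ge1$,*
$$\sum_\ell\omega_\ell|X_{v,\ell}|\ge w\sigma_v\qquad\text{for all }v\in V .$$
*Then we can compute in polynomial time a plan of thickness $w$, with tokens from $V$, whose profile is at least $\sum_\ell\omega_\ell P_{B_\ell}(t)$ for every $t\ge0$.*

The proof is in Appendix B.1.

### 4.2 Using an approximate solver

The algorithm repeats a single step. The step increases the number of agents at level $\lambda$, at a small cost to the lower levels. We write $a^+=\max(a,0)$.

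**Lemma 6.** *Let $0\le\lambda\le\Lambda$. Suppose we are given numbers $D(0),\dots,D(\lambda-1)\ge0$, and a plan with profile $P$, thickness $2\le w\le T$, and tokens of level at most $\lambda$. In polynomial time and with $O(nL^2)$ solver calls, we can compute a plan of thickness $w-1$, with tokens of level at most $\lambda$, whose profile $P'$ satisfies the following.*

*(i) $P'(t)\ge P(t)-\varphi D(t)/T$ for $0\le t<\lambda$, and $P'(\lambda)\ge P(\lambda)$.*

*(ii) Let $y$ be any allocation with $G_y(t+2)\ge P(t)-D(t)$ for all $0\le t<\lambda$. If $y$ gives $M$ agents utility at least $b^{\lambda+2}/\varphi$, then $M-P'(\lambda)\le\frac34\,(M-P(\lambda))^+$.*

The complete proof is in Appendices B.2–B.5. Its main points are these.

To imitate $y$, an agent takes only a small fraction of the goods that $y$ gives it. The agents who lose these goods need replacement bundles, which may displace other agents in turn. We encode this recursion as an ordinary egalitarian instance, made of copies of the matching graph.

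Each copy has a budget, and the total budget halves from one generation to the next. This bounds the number of agents who fall below each level, without any side constraint. Further instances raise other agents in their place, and Lemma 5 combines the results.

---

**Algorithm 1**

1. Start with the base of all dummies, as a plan of thickness $T$. Let $P$ denote the current profile.
2. For each stage $\lambda=0,\dots,\Lambda$:
   - Define $F_\lambda(t)=\max\big(\{0\}\cup\{M_\mu-n\theta^{\mu-t}:\mu<\lambda\}\big)$.
   - Repeat $L$ times: apply Lemma 6 with $D(t)=(P(t)-F_\lambda(t+2))^+$.
   - Set $M_\lambda=P(\lambda)$.
3. Return the allocation of the final plan.

---

The function $F_\lambda$ anticipates the cascade. Of the $M_\mu$ agents who reached level $\mu$, at most $n\theta^d$ may later be missing from level $\mu-d$. For $d=J$, this is less than one agent.

**Theorem 7.** *Given an $\alpha$-approximate egalitarian solver, Algorithm 1 returns a $1/C$-leximin-approximation for restricted utilities, where*
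$$C\le4b^4\cdot2^{3\sqrt{\log n\log b}},\qquad b=O(\log^9(nW)/\alpha).$$
*It takes polynomial time and makes $O(nL^4)$ solver calls.*

*Proof.* There are at most $L^2=T-1$ steps, so the thickness stays positive. We claim that after $r$ steps, every completed stage $\mu$ satisfies
$$P(t)\ge M_\mu-\tfrac rT\,n\theta^{\mu-t}\qquad(0\le t\le\mu). \tag{2}$$
This holds when stage $\mu$ ends, since profiles are non-increasing in $t$. Consider a step of a later stage $\lambda$. If $D(t)=0$, then $P(t)$ does not decrease. Otherwise, Lemma 6(i) gives
$$P'(t)\ge\big(1-\tfrac\varphi T\big)P(t)+\tfrac\varphi T F_\lambda(t+2)\ge M_\mu-\tfrac rT\,n\theta^{\mu-t}-\tfrac\varphi T\,n\theta^{\mu-t-2}.$$
As $\varphi=\theta^2$, this proves (2). Consequently, the returned allocation $x$ satisfies
$$G_x(t)\ge M_\mu-n\theta^{\mu-t}\qquad\text{for all $\mu$ and all } t\ge0, \tag{3}$$
where for $t>\mu$ the right side is negative.

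Assume for contradiction that $y\succ_C x$, with witness $k$. Let $t_0\ge0$ be the least integer with $b^{t_0}>\mathcal V^\uparrow_k(x)$, and put $\lambda=t_0+J$. Then
$$\mathcal V^\uparrow_k(y)\ge Cb^{t_0-1}=b^{\lambda+2}/\varphi .$$
When $\mathcal V^\uparrow_k(x)=0$, this holds because positive utilities are at least $C$. In particular, $\lambda\le\Lambda$.

For $t<t_0$ we have $G_y(t)\ge G_x(t)$, since $\mathcal V^\uparrow_j(y)\ge\min(\mathcal V^\uparrow_j(x),\mathcal V^\uparrow_k(x))$ for every $j$. For $t_0\le t\le\lambda$ we have $G_y(t)\ge n-k+1>G_x(t)$. For $t>\lambda$ we have $F_\lambda(t)=0$. By (3), it follows that $G_y(t)\ge F_\lambda(t)$ for all $t\ge0$.

Hence $y$ meets the condition of Lemma 6(ii) in every step of stage $\lambda$, with $M\ge n-k+1$. Since $(3/4)^Ln<1$, we obtain $M_\lambda\ge n-k+1$. Now (3) gives
$$G_x(t_0)\ge n-k+1-n\theta^J>n-k,$$
which contradicts $\mathcal V^\uparrow_k(x)<b^{t_0}$. The bound on $C$ is (1). ∎

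### 4.3 Using a randomized solver

Suppose that the solver meets its guarantee only with probability at least $1/2$. We repeat each call $O(\log(NL))$ times and keep the best allocation. With high probability, all calls then succeed.

Chakrabarty, Chuzhoy and Khanna [6, Theorem 1] approximate the egalitarian welfare for additive utilities on $m'$ goods within $\tilde O(m'^{\,\varepsilon})$, in time $m'^{\,O(1/\varepsilon)}$, for any $\varepsilon\ge8\log\log m'/\log m'$. Taking $\varepsilon$ to be a small constant, or as small as allowed, gives the following.

**Corollary 8.** *For restricted utilities, there are randomized algorithms with the following guarantees.*

*(a) If $\log W=N^{o(1)}$, then for every fixed $\delta>0$, an $N^{-\delta}$-leximin-approximation can be computed in polynomial time.*

*(b) If $\log W=(\log N)^{O(1)}$, then a $2^{-O(\sqrt{\log N\log\log N})}$-leximin-approximation can be computed in quasi-polynomial time.*

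By Theorem 2, the exponent in (b) cannot be reduced to $o(\sqrt{\log N})$ unless NP has randomized quasi-polynomial algorithms. By Theorem 4, neither part extends to general additive utilities, under the corresponding assumptions.

## 5 Conclusion and Future Work

For restricted utilities, an ordinary egalitarian solver suffices to approximate leximin. The loss is $2^{(\log N)^{1/2+o(1)}}$ when the solver's factor and the bit length of the values are polylogarithmic, and a loss of this order is necessary.

Three gaps remain. Our guarantee depends on $\log W$, and we do not know whether it must. The bounds differ by $\sqrt{\log\log N}$ in the exponent. Finally, in polynomial time we obtain only $N^\delta$; a polynomial-time $N^{o(1)}$-approximation for egalitarian welfare would improve this to $N^{o(1)}$.

It would also be interesting to know whether identical utilities admit an approximation scheme under this definition.

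## A Proofs Omitted From Section 3

### A.1 Restricted utilities

*Proof of Lemma 3.* Let $W_0$ be the total value in the menu instance. Replace an agent whose menu has $d$ sets by a group of $d$ agents, each desiring one of the sets. Add $d-1$ *large* goods of value $CW_0+1$, desired by exactly the members of this group. Call an agent *poor* if it holds no large good that it desires. Every group has a poor member.

Let $x$ be a $1/C$-leximin-approximation. If a group has two poor members, then one of its large goods is held by no member, or some member holds two of them. Move such a good to a poor member. Observation 1(c), with $\tau=W_0$, gives a contradiction. Thus each group has exactly one poor member.

Give each menu agent the desired goods held by its poor member. The utilities in the resulting allocation $x'$ are exactly the smallest utilities of $x$.

Any menu allocation $y'$ lifts to an allocation $y$ in the same way: the member whose set attains the agent's utility gets the bundle, and each other member gets a large good. Hence $y'\succ_C x'$ would imply $y\succ_C x$. ∎

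*Proof of Theorem 2.* Call a slot *complete* if it holds both goods of one of its triples. The complete slots of a copy define a matching. Assume that the 3DM instance has a perfect matching, and let $x$ be a $1/C$-leximin-approximation. We show that some copy has more than $(1-2/r)q$ complete slots, which decides the gap problem.

Assume otherwise. By Observation 1(b), we may suppose that each collector holds its private good. Note that slots have utility at most $1$, heads have at most $h$, and $h\ge2^K>C$.

A unit can be allocated in two useful ways.

- To *close* it is to give its head $h$ and each slot $1$. For positive depth, the head takes the ticket and the slots take their keys. For depth $0$, the head takes all keys and the slots use the perfect matching.
- To *open* a unit of type $(i,j)$ is to give its head all keys, for utility $t_i$, and each slot $2^{-j}$ using the perfect matching. The ticket is left free.

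*Step 1: slots have at least $1/C$ and heads have at least $h/C$.* Let $y$ close all units and give the collectors their private goods. Its smallest utility is $1$, so the claim for slots follows from Observation 1(a). If a head has utility $u<h/C$, then Observation 1(c), with $\tau=\max(1,u)$, gives $y\succ_C x$.

*Step 2: units without tickets have losses.* Call a unit *exposed* if its head holds no ticket. Let $(i,j)$ be its type. Its head holds at least $h/C$ keys, so $i<K$. The slots that lost these keys have utility at most $2^{-j}$, so $j<K$ by Step 1.

Say that the unit *points to* a type $(i',j')$ if its head has utility at most $t_{i'}$ and at least $h/(rC)$ of its slots have utility at most $2^{-j'}$.

If the head holds at most $t_{i+1}$ keys, the unit points to $(i+1,j)$. Otherwise, fewer than $t_i/r$ slots hold their keys, while at least $2t_i/r$ slots are incomplete. Hence at least $t_i/r\ge h/(rC)$ slots have utility at most $2^{-j-1}$, and the unit points to $(i,j+1)$. In either case, it points to a type of the next depth.

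*Step 3: there is a gap among the collectors.* Let $w_eh$ be the utility of collector $e$, and put $w_0=U+1$. For each $e$, at least $w_e-1$ units of depth $e$ are exposed: those whose tickets the collector holds or, for $e=0$, all of them. By Step 2, $w_{2K}=1$.

One of the $2K$ intervals $(D^k,D^{k+1}]$, for $0\le k<2K$, contains none of $w_1,\dots,w_{2K-1}$. Denote it by $(A,DA]$. Since $w_0$ lies above it and $w_{2K}$ below it, there is an $e$ with $w_e>DA$ and $w_{e+1}\le A$.

*Step 4: a preferred allocation.* There are at most $K+1$ types of depth $e+1$. Thus, among the $w_e-1\ge DA$ exposed units of Step 3, some $rC^2A$ point to a common type $(i,j)$ of depth $e+1$.

Obtain $y$ from $x$ by closing these units. In addition, open $CA\le U$ units of type $(i,j)$, and give their tickets to collector $e+1$.

Consider the agents in the modified units.

- In $y$, exactly $CA$ heads are assigned $t_i$, and the others have $h$. In $x$, at least $CA$ heads have at most $t_i$.
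- In $y$, at most $CAh$ slots are assigned $2^{-j}$, and the others have $1$. In $x$, at least $rC^2A\cdot h/(rC)=CAh$ slots have at most $2^{-j}$.

So the heads and slots can be permuted so that each has at least as much in $y$ as its image has in $x$.

In $y$, collector $e+1$ has more than $CAh$. Collector $e$, if it exists, keeps more than $(D-rC^2)Ah\ge CAh$. Every other collector is unchanged, and has either at most $Ah$ or more than $DAh$. Observation 1(c), with $\tau=Ah$, gives $y\succ_C x$. This is a contradiction.

*Size.* We have $K=O(\log C)$, $h=qC^{O(1)}$ and $U=2^{O(\log^2C)}$. Take $C=2^{\lceil\sqrt{\log q}\,\rceil}$ and apply Lemma 3. The resulting $N$ and $W$ are polynomial in $q$, and $N\ge q$. Hence $C\ge2^{c\sqrt{\log N}}$ for a constant $c>0$. ∎

### A.2 General additive utilities

*Proof of Theorem 4.* Fix a 3DM instance and an integer $K\ge1$. Put $C=2^K$ and $H=2^{2K+2}$. Each element of $Y\cup Z$ is a good.

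For each $\xi\in X$, create a *group*. Its *options* are the pairs consisting of a triple that contains $\xi$ and a *scale* $i\in\{0,\dots,K\}$. A group with $d$ options has $d-1$ *shared* goods. Each option $o$ of scale $i$ has a good $\ell_o$ and two agents:

- a *worker*, who values $\ell_o$ at $H^{K+2}$ and each of the two goods of its triple at $2^i$;
- a *partner*, who values $\ell_o$ at $H^{K+2}$ and each shared good of the group at $H^{i+1}$.

To *select* an option $o$ is to give $\ell_o$ to its partner, while in every other option $o'$ of the group, the worker gets $\ell_{o'}$ and the partner gets one shared good. Call an agent *poor* if its utility is at most $2^{K+1}$. All other agents have at least $H>C\cdot2^{K+1}$.

Suppose that a perfect matching exists, and let $x$ be a $1/C$-leximin-approximation. Selecting the matching triples at scale $K$, and giving their goods to the selected workers, gives everyone at least $2^{K+1}$. So all utilities in $x$ are at least $2$, and no partner is poor.

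In each group, some partner has no shared good. This partner holds $\ell_o$, so its worker is poor. If a group had two poor workers, selecting the option of one of them would contradict Observation 1(c) with $\tau=2^{K+1}$. Hence each group has exactly one poor worker. The other workers hold their goods $\ell_{o'}$, and their partners hold one shared good each. That is, $x$ selects one option in each group.

Suppose that a selected worker, of scale $i$, lacks a good of its triple. Its utility is at most $2^i$, so $i\ge1$. Let $y$ select the triples of the perfect matching, and give their goods to the selected workers. It uses scale $i-1$ in this group, and the same scales as $x$ elsewhere.

In each group, the poor worker of $y$ has at least as much as the poor worker of $x$. Among the partners holding shared goods, the multiset of utilities changes only in that one value $H^i$ becomes $H^{i+1}$. Observation 1(c), with $\tau=H^i$, gives a contradiction. Therefore the triples selected by $x$ form a perfect matching.

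Finally, $N=O(Kq^3)$ and $\log W=O(K^2+\log N)$. For large $q$, taking $K=q^{\lceil4/\delta\rceil}$ gives $K\ge N^{1-\delta}$, and taking $K=\lceil5c\log q\rceil$ gives $2^K\ge N^c$. ∎

## B Proofs Omitted From Section 4

### B.1 Proof of Lemma 5

Build a bipartite graph. Its right side consists of the goods, the dummies and the tokens of $V$. Its left side consists of the agents, adjacent to the elements they accept, and of $w\sigma_v$ *clones* of each $v\in V$, adjacent to the goods suitable for $v$. The hypothesis gives $w\sigma_v\le m$, so the graph has polynomial size.

Average the matchings of the bases using the weights $\omega_\ell$. For each $v$, scale down the vector $\sum_\ell\omega_\ell\mathbf 1_{X_{v,\ell}}$ to total $w\sigma_v$, and divide it equally among the clones of $v$. By disjointness, this is a fractional matching, and it saturates the left side.

Let $R(t)$ be the number of clones of tokens $(j,i,s)$ with $s\ge t$. The elements of level at least $t$ receive total weight $\sum_\ell\omega_\ell P_{B_\ell}(t)+R(t)$. By integrality of bipartite matchings, at least this many of them can be matched simultaneously. Likewise, the whole left side can be matched.

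The greedy basis is therefore matched onto the whole left side, and it attains these bounds for all $t$. Exactly $R(t)$ of its elements of level at least $t$ are matched to clones. The elements matched to agents form the required base, and the clones supply the goods for its tokens. ∎

### B.2 The auxiliary instance

Fix the input of Lemma 6, and let $B$ be the base of the given plan. From now on, we consider only tokens of level at most $\lambda$. Put $k_v=Q\sigma_v$, which is a power of two.

The procedure maintains integers $a(0),\dots,a(\lambda)\ge0$. They determine *capacities* and *prices*:
$$\kappa(t)=a(t)+1+\varphi D(t)\quad(0\le t<\lambda),\qquad \gamma(s,i)=\max_{i<t\le s}\frac1{\kappa(t)}\quad(s<\lambda),$$
where $\gamma(s,i)=0$ for $i\ge s$. We think of $\gamma(s,i)$ as the price of replacing an element of level $s$ by one of level $i$.

For each $t^*\le\lambda$ with $a:=a(t^*)\ge1$, we define an instance with additive utilities. To avoid confusion, its agents and goods are called *players* and *items*. The instance is divided into *markets*, each having a budget and a set of elements.

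- The *root market* has budget $1/a$. It contains $B$ and all elements of level at least $t^*$.
- For each $0\le s<\lambda$, and each $\beta=2^{-j}/a\ge1/m$ with integer $j\ge1$, there is a market $(s,\beta)$ with budget $\beta$. It contains $B$ and all elements whose level $i$ satisfies $\gamma(s,i)\le\beta$. In particular, it contains all goods of level $s$.

Each market has its own item for each of its elements. There are three kinds of players, and all values not listed are zero.

- In each market, every agent has a *representative*. It has value $1$ for each item of this market whose element the agent accepts.
- The root market has $a$ *openers*. They have value $1$ for each item of this market whose element is in $B$ and has level below $t^*$.
- In a market with budget $\beta$, every token $v=(j,i,s)\notin B$ of the market has a *keeper*. It has value $1$ for the item of $v$ in this market. If the market $(s,\beta/(2k_v))$ exists, the keeper also has value $1/k_v$ for each item there that represents a good suitable for $v$.

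There are at most $L^2$ non-root markets, so the instance has $O(NL^4)$ players and items. We say that *test $t^*$ passes* if the solver's allocation gives every player at least $\alpha$.

### B.3 What a passing test provides

**Lemma 9.** *Suppose that test $t^*$ passes. For every market $K$, we can compute a base $B_K$ and pairwise disjoint sets $X_{v,K}$ of goods, suitable for $v$ and disjoint from $B_K$, such that:*

*(a) The root base is obtained from $B$ by replacing $a(t^*)$ elements of level below $t^*$ with elements of level at least $t^*$. Its sets $X_{v,K}$ are empty.*

*(b) Every token $v\notin B$ in one of these bases has $|X_{v,K}|\ge\alpha k_v$ for some non-root market $K$.*

*(c) For $0\le t<\lambda$, we have $\sum_K(P_B(t)-P_{B_K}(t))^+\le\kappa(t)$. Moreover, $P_{B_K}(\lambda)\ge P_B(\lambda)$ for every $K$.*

*Proof.* We process the markets in order of decreasing budget, and define a set $R_K$ of *removed* elements for each. In the root market, $R_K$ contains one valued element from each opener. In any other market, $R_K$ is the union of the sets $X_{v,K}$ chosen earlier.

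Pick one valued item from each representative in $K$. The corresponding elements form a base $B'$ that is disjoint from $R_K$. Extend $B\setminus R_K$ to a base $B_K$ using elements of $B'$. This adds exactly $|B\cap R_K|$ elements, all of them outside $B$, which proves (a).

Call the keeper of each added token $v$ *active*. Its token is held by a representative, so it must hold at least $\alpha k_v$ valued items in a market $K'$ of smaller budget. Put between $\alpha k_v$ and $k_v$ of the corresponding goods in $X_{v,K'}$. This proves (b).

Let $S=\sum\beta_K|R_K|$, where the sum is over non-root markets and $\beta_K$ is the budget of $K$. A market has at most $|R_K|$ active keepers, and each contributes at most $k_v\cdot\beta_K/(2k_v)=\beta_K/2$ to $S$. The root market has $\beta_K|R_K|=1$. Hence $S\le(1+S)/2$, that is, $S\le1$.

The root base loses nothing at any threshold. In a market $K=(s,\beta)$, all removed elements have level $s<\lambda$. So $P_{B_K}(t)<P_B(t)$ is possible only if some added element has a level $i$ with $i<t\le s$. In that case $1/\kappa(t)\le\gamma(s,i)\le\beta$, and the loss is at most $|R_K|\le\kappa(t)\beta|R_K|$. Summing over $K$ proves (c). ∎

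### B.4 When a test must pass

**Lemma 10.** *Let $y$ and $M$ be as in Lemma 6(ii). There are integers $0\le a^*(t)\le n$, with $a^*(\lambda)\ge(M-P_B(\lambda))/2$, that have the following property. If $a(t)\ge a^*(t)$ for all $t$, and $a(t^*)=a^*(t^*)\ge1$, then test $t^*$ passes.*

*Proof.* We define $a^*$, and then construct an allocation that gives every player utility at least $1$.

*Step 1: a base for $y$.* An agent with $f_j(y)<b^2$ takes its dummy. For any other agent $j$, let $i=\min(\lambda,\lfloor\log_bf_j(y)\rfloor-2)$. If $j$ holds a desired good of level at least $i$, it takes one such good.

Otherwise, for some $s<i$, its desired goods of level $s$ provide at least a $1/L$ fraction of its utility. It then takes the token $v=(j,i,s)$, and we denote the set of these goods by $Y_v$. We have
$$|Y_v|\ge\frac{f_j(y)}{Lb^{s+1}}\ge\frac{b\,\sigma_v}{L}\ge16Lk_v. \tag{4}$$

The chosen elements form a base $B_y$, with $P_{B_y}(t)\ge G_y(t+2)$ for $0\le t\le\lambda$. The sets $Y_v$ are disjoint from each other and from $B_y$.

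Let $\Phi$ consist of the elements of the $M$ agents with utility at least $b^{\lambda+2}/\varphi$. These elements have level at least $\lambda$. For tokens in $\Phi$, the same calculation gives
$$|Y_v|\ge16Lk_v/\varphi. \tag{5}$$

*Step 2: exchanges.* Fix matchings for $B$ and $B_y$. Both cover all agents, so their symmetric difference consists of cycles and of disjoint paths from $B\setminus B_y$ to $B_y\setminus B$. The paths define a bijection $\pi\colon B\to B_y$, which is the identity on $B\cap B_y$. For every $R\subseteq B$, the set $(B\setminus R)\cup\pi(R)$ is a base.

For $0\le t<\lambda$, define
$$E_t=\{e\in B:\operatorname{lev}e<t\le\operatorname{lev}\pi(e)\},\qquad d(t)=|\{e\in B:\operatorname{lev}\pi(e)<t\le\operatorname{lev}e\}|,$$
where $\operatorname{lev}$ denotes the level. Also let $E_\lambda=\{e\in B:\operatorname{lev}e<\lambda,\ \pi(e)\in\Phi\}$. Put
$$a^*(t)=\lfloor\varphi|E_t|\rfloor\quad(t<\lambda),\qquad a^*(\lambda)=\lceil|E_\lambda|/2\rceil.$$
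The bound on $a^*(\lambda)$ holds because $|E_\lambda|\ge M-P_B(\lambda)$.

By the assumption on $y$,
$$d(t)=|E_t|+P_B(t)-P_{B_y}(t)\le|E_t|+D(t).$$
Since $a\ge a^*$, it follows that
$$\varphi\,d(t)\le\kappa(t). \tag{6}$$

*Step 3: costs.* For a good $g\in\bigcup_vY_v$, let $o(g)=1/m+\gamma(\operatorname{lev}g,\operatorname{lev}\pi(g))$ if $g\in B$, and $o(g)=1/m$ otherwise. By (6),
$$\sum_go(g)\le1+\sum_{t<\lambda}\frac{d(t)}{\kappa(t)}\le \frac L\varphi.$$

For the tokens $v\in B_y$, define $z(v)$ by the linear system
$$z(v)=\tfrac12\sum_{g\in Y_v}\operatorname{cost}(g),\qquad \operatorname{cost}(g)=o(g)+z(\pi(g)).$$
The last term is zero unless $g\in B$ and $\pi(g)$ is a token; in general, we set $z=0$ on non-tokens.

The sets $Y_v$ are disjoint and $\pi$ is injective, so each variable occurs at most once on the right side, with coefficient $1/2$. The system is therefore a contraction in $\ell_1$, and has a unique solution, which is non-negative. Summing the equations gives
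$$\sum_vz(v)\le\sum_go(g)\le L/\varphi. \tag{7}$$

Call a token $v$ *$\beta$-cheap* if $Y_v$ contains $k_v$ goods of cost at most $\beta/(2k_v)$ each. At least half of the goods of $Y_v$ have cost at most $4z(v)/|Y_v|$. Hence, for any $\rho\ge2$,
$$|Y_v|\ge\rho k_v\ \text{ and }\ z(v)\le\rho\beta/8\quad\Longrightarrow\quad v\text{ is $\beta$-cheap}. \tag{8}$$

*Step 4: the root market.* Let $a=a^*(t^*)$ and $u=|E_{t^*}|$. By (7), at least $\lceil u/2\rceil\ge a$ elements $e\in E_{t^*}$ satisfy $z(\pi(e))\le2L/(\varphi u)$. Choose $a$ of them as the removed set of the root market, and give one to each opener.

Every token $\pi(e)$ among their images is $(1/a)$-cheap. For $t^*<\lambda$, we have $z(\pi(e))\le2L/a$, so (4) and (8) apply with $\rho=16L$. For $t^*=\lambda$, we have $z(\pi(e))\le2L/(\varphi a)$, so (5) and (8) apply with $\rho=16L/\varphi$.

*Step 5: the allocation.* Process the markets in order of decreasing budget. Let $R$ be the set of elements removed so far from the current market, and let $\beta$ be its budget.

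- The representatives receive the base $(B\setminus R)\cup\pi(B\cap R)$.
- For each token $v=(j,i,s)\in\pi(B\cap R)$, the keeper receives $k_v$ goods of $Y_v$, of cost at most $\beta/(2k_v)$ each, in the market $(s,\beta/(2k_v))$. These goods become removed in that market.
- Every other keeper receives its own token.

We verify that this is well defined. Removed elements never belong to $B_y$. So the representatives' base avoids $R$, and the elements of $\pi(B\cap R)$ lie outside $B$.

In the root market, these elements have level at least $t^*$, so they are present. Their tokens are $\beta$-cheap by Step 4.

In a non-root market, each $g\in B\cap R$ has $\operatorname{cost}(g)\le\beta$. Thus $\gamma(\operatorname{lev}g,\operatorname{lev}\pi(g))\le\beta$, and $\pi(g)$ is present. If $\pi(g)$ is a token, then $z(\pi(g))\le\beta$, so it is $\beta$-cheap by (4) and (8). The market that its keeper needs exists, because every cost is at least $1/m$. The same holds for the keepers of the root market.

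Finally, no item is given to two keepers. Different tokens draw from disjoint sets $Y_v$. A given token $v$ is released in at most one market of each budget: only the root market has budget $1/a$, and in any other market $(s,\beta)$, the index $s$ must be the level of $\pi^{-1}(v)$. Keepers of $v$ in markets of different budgets draw from different markets.

Every player thus has utility at least $1$, so the solver gives every player at least $\alpha$. ∎

### B.5 Proof of Lemma 6

Start with $a(t)=n$ for all $t\le\lambda$. Run the tests for all $t$ with $a(t)\ge1$. If some test $t$ fails, decrease that $a(t)$ by one, and run the tests again. After $O(nL^2)$ solver calls, all remaining tests pass. By Lemma 10, the inequality $a\ge a^*$ is maintained throughout, for every $y$ as in part (ii).

Apply Lemma 9 to each remaining test, and assign weights to the resulting bases as follows.

- Every non-root base gets weight $\omega$.
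- The root base of every test $t<\lambda$ gets weight $L\omega$.
- The *main base* gets the remaining weight. It is the root base of test $\lambda$, or $B$ itself if $a(\lambda)=0$.

There are at most $L$ tests, each with at most $L^2$ non-root markets. So the main base has weight at least $1-2L^3\omega=1-1/T$.

To the main base we attach the sets of goods of the given plan. These goods lie outside $B$ and have level below $\lambda$, while the new elements of the main base have level at least $\lambda$. Hence the sets are disjoint from it.

Each token $v\in B$ now has weighted supply at least $(1-1/T)w\sigma_v\ge(w-1)\sigma_v$. By Lemma 9(b), every other token has weighted supply at least $\omega\alpha Q\sigma_v\ge T\sigma_v$. Lemma 5 therefore gives a plan of thickness $w-1$. Let $P'$ be its profile.

For $t<\lambda$, no root base has a loss at $t$, and the root base of test $t$, if there is one, gains $a(t)$. By Lemma 9(c),
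$$P'(t)-P(t)\ge L\omega\,a(t)-L\omega\,\kappa(t)\ge-\frac{1+\varphi D(t)}{2T}.$$
The loss $\Delta=P(t)-P'(t)$ is an integer. If $\Delta\ge1$, then $\Delta/2\le\Delta-1/(2T)\le\varphi D(t)/(2T)$. In all cases, $\Delta\le\varphi D(t)/T$.

At threshold $\lambda$, no base has a loss, and the main base gains $a(\lambda)$. Thus
$$P'(\lambda)-P(\lambda)\ge \frac{a(\lambda)}2\ge0,$$
which completes part (i). For $y$ as in part (ii), we have $a(\lambda)\ge a^*(\lambda)\ge(M-P(\lambda))/2$, and part (ii) follows. ∎
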